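# The Least Frequent Sampling for Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how often the gradient and Hessian of a time-varying strongly convex function must be sampled in order to stay within a given distance of its minimizer. The question comes from self-triggered optimization, where a positive dwell time has been established but optimality has not. Under bounds on the second- and third-order derivatives, we find the least worst-case sampling frequency, up to an absolute factor, for every tolerance. Periodic sampling attains it, and for large tolerances it lets the minimizer leave the region of quadratic convergence between samples. We then consider minimizers that move more slowly than the drift of the gradient would allow. Here uniform sampling is polynomially worse than sampling in bursts, and we determine both the optimal mean frequency and the optimal dwell time. The latter passes through four power laws. All bounds are dimension-free and match without logarithmic factors.

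**Keywords:** Time-varying optimization, self-triggered control, oracle complexity, second-order methods.

## I. Introduction

We study the cost, in samples of the objective, of following the trajectory

$$x^\star(t)=\operatorname*{argmin}_{x\in\mathbb R^n} f(x,t),\qquad t\ge0 .$$

Fazlyab, Nowzari, Pappas, Ribeiro and Preciado [1, Problem 1] asked for the least frequent online sampling that keeps the state near $x^\star(t)$ and has a positive dwell time. Their self-triggered Newton method is designed to meet the last two requirements. They do not compare its frequency with the best possible one.

On the algorithmic side, prediction-correction methods have errors of order $\tau^2$ or smaller at the sampling instants when the period $\tau$ is small [2], [3]. Guarantees that exploit Newton steps are local, in that consecutive minimizers must be close [2], [4]. On the side of limitations, the known results concern gradient methods. For a minimizer moving by $\sigma$ per step and condition number $\kappa$, Madden, Becker and Dall'Anese [5] prove an error bound $\Omega(\sqrt\kappa\,\sigma)$, which they attain by querying stale objectives again. Accelerated first-order tracking without strong convexity is studied in [6].

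For a *fixed* function with Lipschitz Hessian, the optimal second-order complexity has exponent $2/7$ [7]–[10]. The optimal methods query one function many times, whereas a tracker sees each objective once. To our knowledge, no matching bounds were available for tracking with Hessians.

*Statement of contributions:* Theorem 1 answers the question of [1] in the worst-case sense, with the dependence on the tolerance and on all six constants of that paper. Theorem 2 treats the speed of the minimizer as a separate parameter and determines the price of a dwell time. Its exponents do not occur in the static theory. The upper bounds use an accelerated Newton method that tolerates drift and a Newton method with averaged Hessians. The lower bounds hold for every deterministic strategy, however its sampling times are triggered.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $\|u\|_B^2=\langle Bu,u\rangle$, and $(H)_+$ is the positive part of a symmetric matrix. The letters $c,C$ denote small and large positive absolute constants, which may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

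## II. Preliminaries and Problem Statement

**Assumption 1.** The function $f$ is $C^3$ and satisfies, everywhere,

$$mI\preceq\nabla_{xx}f\preceq C_{xx}I,\qquad \|\nabla_{xt}f\|\le C_{xt},$$

$$\|\nabla_{xxx}f\|\le C_{xxx},\qquad\|\nabla_{xxt}f\|\le C_{xxt},\qquad\|\nabla_{xtt}f\|\le C_{xtt}.$$

Here $m,C_{xt},C_{xxx}\in(0,\infty)$, $C_{xx}\in[2m,\infty]$, and $C_{xxt},C_{xtt}\in[0,\infty]$.

These are the bounds of [1], except that [1] bounds each coordinate slice of $\nabla_{xxx}f$. Our lower bounds hold unchanged under that convention, and our upper bounds hold with $\sqrt n\,C_{xxx}$.

**Assumption 2.** $\|\dot x^\star(t)\|\le v$, where $0<v\le C_{xt}/m$.

For $v=C_{xt}/m$ this follows from Assumption 1. Given a tolerance $\epsilon>0$, define

$$\kappa=\frac{C_{xx}}m,\qquad A=\frac{C_{xxx}\epsilon}{m},\qquad \Gamma=\frac{C_{xt}}{mv}\ge1 .$$

Thus $A$ compares $\epsilon$ with the radius $m/C_{xxx}$ of the region where Newton's method converges quadratically.

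A difference quotient of length $\ell$ bounds the change of the Hessian between times $t$ and $t'$ by $2C_{xt}|t-t'|/\ell+C_{xxx}\ell$. Optimizing $\ell$ gives

$$\|\nabla_{xx}f(x,t)-\nabla_{xx}f(x,t')\|\le3\sqrt{C_{xxx}C_{xt}|t-t'|}.\tag{1}$$

A *strategy* is a deterministic rule that is given the constants above, $\epsilon$, the point $x(0)\in\mathbb R^n$, and a bound $R_0\ge\|x(0)-x^\star(0)\|$. At time $t_k$, starting from $t_0=0$, it reads $\nabla_xf$, $\nabla_{xx}f$ and $\nabla_{xt}f$ at $(x(t_k),t_k)$. It then chooses $t_{k+1}>t_k$ and a continuous continuation of $x$ on $[t_k,t_{k+1}]$.

The strategy is *admissible* if $t_k\to\infty$ and, for every $R_0$, there is a $T_0$ such that $\|x(t)-x^\star(t)\|\le\epsilon$ for all $t\ge T_0$, uniformly in $n$, $f$ and $x(0)$. Its *mean* and *peak frequencies* are

$$\sup_{R_0}\ \limsup_{T\to\infty}\ \sup_{n,f,x(0)}\frac{\#\{k:t_k\le T\}}{T}
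\qquad\text{and}\qquad
\sup_{R_0,n,f,x(0),k}\frac1{t_{k+1}-t_k}.$$

**Problem 1.** Find the infima $\nu_{\rm mean}$ and $\nu_{\rm peak}$ of these frequencies over admissible strategies.

Clearly $\nu_{\rm mean}\le\nu_{\rm peak}$, and $1/\nu_{\rm peak}$ is the best dwell time. The answers are expressed through

$$\nu_0=\min\Big\{\frac v\epsilon,\sqrt{\frac{C_{xtt}}{m\epsilon}}\Big\}+\frac v\epsilon\min\big\{A^{1/2},\,A^{2/7},\,\kappa^{1/2}\big\}\tag{2}$$

and, for $A\ge1$,

$$W(A)=\min\big\{\kappa,\ \kappa^{1/2}\Gamma^{1/3},\ W_2(A)\big\},\qquad
W_2(A)=\begin{cases}
A^{2/7}\Gamma^{8/21},&1\le\Gamma\le A,\\
\Gamma^{2/3},&A\le\Gamma\le A^{6/5},\\
A^{1/2}\Gamma^{1/4},&A^{6/5}\le\Gamma\le A^2,\\
A,&A^2\le\Gamma .
\end{cases}\tag{3}$$

## III. Sampling Strategies

Our strategies work in stages. Fix a radius $R$ and a period $\tau$, and measure distances in units of $R$ and values in units of $mR^2$. The sampled functions $f_k$ and their minimizers $x_k^\star$ then satisfy

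$$I\preceq\nabla^2f_k\preceq\kappa I,\quad\|\nabla^3f_k\|\le M,\quad\|x^\star_{k+1}-x_k^\star\|\le\sigma,\quad\|\nabla f_{k+1}-\nabla f_k\|\le D,$$

where $M=\max\{1,C_{xxx}R/m\}$, $\sigma=v\tau/R$ and $D=\Gamma\sigma$.

We say that a procedure *contracts* if it does the following whenever it starts within $1/2$ of $x_0^\star$:

- It keeps every sample point within $2$ of the current minimizer.
- After a number of samples bounded in terms of $\kappa,M,\Gamma$, its next sample point is within $1/4$ of the minimizer.

### A. Accelerated Stage

For a small absolute constant $c_0$, set

$$K=\Gamma^{2/3},\quad\rho=\frac{c_0}{\sqrt K},\quad N=\Big\lceil\min\big\{(\kappa/K)^{1/2},(M/\Gamma)^{2/7}\big\}\Big\rceil,\quad\lambda_i=\frac{N^3}{i\rho^2},\quad r_i=\frac{\rho}{i\sqrt N}.$$

**Algorithm 1 (one epoch).** Given $z_0$, set $y=z=z_0$, $\alpha=\Pi=0$ and $i=1$.

1. Let $a>0$ solve $\lambda_ia^2=\alpha+a$. Put $\alpha'=\alpha+a$ and $x=(\alpha y+az)/\alpha'$.
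2. Sample the gradient $g$ and Hessian $H$ at $x$. Let $s$ minimize $\langle g,s\rangle+\frac12\|s\|^2_{H+\lambda_iI}$ over $\|s\|\le r_i$. Then $g+Hs+\lambda s=0$ for some $\lambda\ge\lambda_i$, with $\|s\|=r_i$ if $\lambda>\lambda_i$. Put $\gamma=\lambda_i/\lambda$.
3. At the next sampling time, sample the gradient $g'$ at $x+s$.
4. With $p=\alpha'\lambda_i\|s\|^2$, update
$$y\leftarrow\frac{(1-\gamma)\alpha y+\gamma\alpha'(x+s)}{\alpha+\gamma a},\quad z\leftarrow z-\gamma ag',\quad\alpha\leftarrow\alpha+\gamma a,\quad\Pi\leftarrow\Pi+p .$$
If $\gamma=1$, increase $i$ by one.
5. If $\|z-z_0\|^2+\Pi+\alpha<\rho^2/9$, return to step 1. Otherwise start a new epoch from $(z_0+z)/2$.

The iteration is that of Monteiro and Svaiter [7], with the momentum damping of Carmon et al. [9]. Prescribed regularization parameters also appear in [10]. The stopping rule is what handles the drift. It confines an epoch to a ball in which the objective changes little, and the midpoint restart turns any exit from that ball into progress.

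**Lemma 1.** Repeating Algorithm 1 contracts within $CNK$ samples if $\sigma\le c/(NK)$. Moreover,

$$NK\asymp\max\big\{\Gamma^{2/3},\ \min\{\kappa^{1/2}\Gamma^{1/3},\,M^{2/7}\Gamma^{8/21}\}\big\}.$$

*Proof:* See Appendix A.

### B. Averaged-Hessian Stage

For large $\Gamma$, consecutive gradients differ too much for Algorithm 1. By (1), the Hessians change more slowly. Given a sample $(g,H)$ at $z$, put

$$L=12M,\qquad G=L(H+LI)^{-1}g,\qquad\hat H=L(H+LI)^{-1}H .$$

**Lemma 2.** Let $u=z-x_k^\star$ satisfy $\|u\|\le1$, and let $S=\langle G,u\rangle$. Then

$$\|u\|^2\le4S,\qquad\|G\|^2\le\tfrac43LS,\qquad\|\hat Hu\|^2\le12LS,\tag{4}$$

$$S\ge-\langle G,w\rangle-\tfrac12\|w\|_{\hat H}^2-M\|w\|^3\quad\text{for all }w.\tag{5}$$

*Proof:* See Appendix B.

The last inequality in (4) lets us add curvature to the metric and charge the cost to the progress of the step. This accounting resembles that of the online Newton step [11]. Hessian averaging is used for a different purpose, noise reduction, in [12].

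For $M^{6/5}\le\Gamma\le M^2$ and a small absolute constant $\bar\pi$, set

$$\lambda=M^{1/2}\Gamma^{1/4},\qquad Q=3\cdot10^4M/\lambda,\qquad r=\lambda^2/M^2,\qquad\pi_0=\bar\pi\lambda/M .$$

**Algorithm 2.** Start with $P=0$ and $\pi=\pi_0$. At each sampling time:

1. Sample at $z$, and put $B=\lambda I+P$ and $\gamma=\min\{\pi,\,r/\|B^{-1}G\|\}$.
2. Update $z\leftarrow z-\gamma B^{-1}G$ and $P\leftarrow(1-1/Q)P+(16\gamma/Q)(\hat H-\lambda I)_+$.
3. Replace $\pi$ by the projection of $(1-1/Q)\pi+2\gamma/Q$ onto $[\pi_0,\bar\pi]$.

**Lemma 3.** The iteration $z\leftarrow z-g/\kappa$ contracts if $\sigma\le c/\kappa$. The iteration $z\leftarrow z-G/L$ contracts if $\sigma\le c/M$. Algorithm 2 contracts if $\sigma\le c/\lambda$.

*Proof:* See Appendix C.

### C. Implementation

**Proposition 1.** Let $\bar A=\max\{1,A\}$. There are admissible strategies of the following kinds:

- (a) periodic, with any period $\tau\le c\epsilon/(vW(\bar A))$;
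- (b) with a positive dwell time and mean frequency $\lesssim(v/\epsilon)\min\{\kappa^{1/2},\bar A^{2/7}\}$;
- (c) periodic with frequency $\lesssim\nu_0$, provided $v=C_{xt}/m$.

*Proof:* See Appendix D.

None of these strategies reads $\nabla_{xt}f$. In (a) and (b) the state is piecewise affine, as in [1].

## IV. Optimal Sampling Frequencies

### A. Lower Bounds

**Lemma 4.** $\nu_{\rm mean}\gtrsim\nu_0$. The second term of (2) is already needed for objectives of the form $f_0(x)-t\langle b,x\rangle$.

*Proof:* See Appendix F.

In the next construction, the direction of the minimizer can be seen only after solving a subproblem that takes $N$ samples. Each subproblem expires before a strategy with a long dwell time can solve it.

**Lemma 5.** Let $C_{xxt}=C_{xtt}=\infty$. If positive integers $K,N$ satisfy $KN^2\le c\kappa$, $K^{3/2}N^{7/2}\le cA$ and $K^{3/2}\le\Gamma$, then $\nu_{\rm peak}\gtrsim NKv/\epsilon$.

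*Proof:* See Appendix G.

For faster drift we use a valley that moves at every sample and whose tilt is too small to be read from a Hessian.

**Lemma 6.** Let $C_{xxt}=C_{xtt}=\infty$ and $A\ge1$. Then

$$\nu_{\rm peak}\gtrsim\frac v\epsilon K_*,\qquad K_*=\min\{\kappa,\ A,\ \Gamma^{2/3},\ A^{1/2}\Gamma^{1/4}\}.$$

*Proof:* See Appendix H.

### B. Main Results

**Theorem 1.** Under Assumption 1 alone, that is, for $v=C_{xt}/m$,

$$\nu_{\rm mean}\asymp\nu_{\rm peak}\asymp\nu_0\qquad\text{for every }\epsilon>0,$$

and periodic sampling attains this order.

*Proof:* Combine Proposition 1(c) and Lemma 4. ∎

**Remark 1.** In this class, triggering gains at most a constant factor in the worst case, and the bound $C_{xxt}$ does not affect the optimal order. For $1\ll A\le\kappa^{7/4}$ the frequency is $A^{-5/7}C_{xxx}v/m$. The minimizer may therefore travel $A^{5/7}$ times the radius of quadratic convergence between two samples.

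**Theorem 2.** Under Assumptions 1 and 2, with $C_{xxt}=C_{xtt}=\infty$ and $\bar A=\max\{1,A\}$,

$$\nu_{\rm mean}\asymp\frac v\epsilon\min\{\kappa^{1/2},\bar A^{2/7}\},\qquad\nu_{\rm peak}\asymp\frac v\epsilon\,W(\bar A).$$

Periodic sampling attains the order of $\nu_{\rm peak}$.

*Proof:* Proposition 1 gives the upper bounds. Lemma 4 gives the lower bound on $\nu_{\rm mean}$, and also that on $\nu_{\rm peak}$ when $A\le1$.

Let $A>1$, $K=\lfloor\Gamma^{2/3}\rfloor$ and $N=\lfloor c\min\{(\kappa/K)^{1/2},(A/\Gamma)^{2/7}\}\rfloor$. If $N\ge1$, then $\Gamma\le A$ and $NK\gtrsim W$, so Lemma 5 applies.

Otherwise $\Gamma\gtrsim\min\{\kappa^{3/2},A\}$. Multiplying $\Gamma$ by a constant changes $W$ and $K_*$ by bounded factors, so to compare them we may assume $\Gamma\ge\min\{\kappa^{3/2},A\}$. If $\Gamma\ge A$, then $K_*=\min\{\kappa,W_2\}\ge W$. If $\kappa^{3/2}\le\Gamma<A$, then $K_*=\kappa\ge W$. Lemma 6 finishes the proof. ∎

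**Remark 2 (Price of a dwell time).** Let $\kappa=\infty$. For $1\le\Gamma\le A$, periodic sampling needs a factor $\Gamma^{8/21}$ more samples than sampling in bursts. The factor reaches $A^{5/7}$ at $\Gamma=A^2$. For $1\le A\le\sqrt\Gamma$, the best dwell time is of order $m/(C_{xxx}v)$, so relaxing the tolerance in this range does not lengthen it.

## V. Conclusion

We determined the least sampling frequency for tracking with gradients and Hessians, and showed when and by how much nonuniform sampling helps. The results concern deterministic strategies in unrestricted dimension, and the constants were not optimized. We have not determined $\nu_{\rm peak}$ when $v<C_{xt}/m$ is combined with finite $C_{xxt}$ or $C_{xtt}$.

## Appendix

### A. Proof of Lemma 1

The formula for $NK$ follows from the definitions. Take $\sigma\le c_0^3/(NK)$, so that

$$\rho\le c_0,\qquad N\sigma\le c_0\rho^2,\qquad ND\rho\le c_0.\tag{6}$$

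Consider one epoch, with iterations $j=1,\dots,J$. Let $x^\star$ be the minimizer at its start, and suppose $e=\|z_0-x^\star\|\le1$. In this proof, $f_j$ denotes the objective at the second sample of iteration $j$, shifted so that $f_j(z_0)=0$.

*Length.* Since $a=\sqrt{\alpha'/\lambda_i}$,

$$\tfrac12\lambda_i^{-1/2}\le\sqrt{\alpha'}-\sqrt\alpha\le\lambda_i^{-1/2}.$$

Summing over the earlier iterations with $\gamma=1$ and the current one gives $\alpha'\ge i^3\rho^2/(9N^3)$. So the epoch contains at most $N$ iterations with $\gamma=1$, and $i\le N$ in every iteration. An iteration with $\gamma<1$ has $p=\alpha'N^2/i^3\ge\rho^2/(9N)$. Hence $J\le2N$. Also $\lambda_i\ge N^2/\rho^2$ and $\alpha_J\le2\rho^2$.

*Confinement.* The update reads $\alpha_jy_j=\alpha_{j-1}y_{j-1}+\gamma(az_{j-1}+\alpha's)$, and $\alpha'\|s\|=a\sqrt{p_j}$. Therefore

$$\|y_j-z_0\|\le\max_{l\le j}\big(\|z_{l-1}-z_0\|+\sqrt{p_l}\big)\le2\rho/3\qquad(j<J).$$

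As $\|s\|\le\rho$, all sample points and $y_J$ lie within $2\rho$ of $z_0$. On that ball, $|f_j-f_l|\le4D\rho|j-l|$.

*One iteration.* By the choice of $N$, either $2\kappa\le\lambda_i$ or $Mr_i\le\lambda_i$. In both cases $\|g'+\lambda s\|\le\lambda\|s\|/2+D$. Thus

$$\langle g',s\rangle+\frac{\|g'\|^2}{2\lambda}=\frac{\|g'+\lambda s\|^2-\lambda^2\|s\|^2}{2\lambda}\le-\frac\lambda4\|s\|^2+\frac{D^2}\lambda .$$

Convexity gives

$$\alpha_jf_j(y_j)\le(1-\gamma)\alpha_{j-1}f_j(y_{j-1})+\gamma\alpha'f_j(x+s),$$

$$\alpha'f_j(x+s)\le\alpha_{j-1}f_j(y_{j-1})+af_j(x^\star)+\alpha'\langle g',s\rangle+a\langle g',z_{j-1}-x^\star\rangle .$$

Expand $\|z_j-x^\star\|^2$, and use $\gamma^2a^2=\gamma\alpha'/\lambda$ and $\gamma\alpha'\le\alpha_j$. The last three displays yield

$$\begin{aligned}
\alpha_jf_j(y_j)+\tfrac12\|z_j-x^\star\|^2+\tfrac14p_j\le{}&\alpha_{j-1}f_j(y_{j-1})+\tfrac12\|z_{j-1}-x^\star\|^2\\
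&+(\alpha_j-\alpha_{j-1})f_j(x^\star)+\alpha_jD^2\rho^2/N^2.
\end{aligned}\tag{7}$$

*One epoch.* The minimizer of $f_j$ is within $4N\sigma$ of $x^\star$, and $\|\nabla f_j(x^\star)\|\le4ND$. Hence $f_j(x^\star)\le\min f_j+16N^2D\sigma$. The point $y_J$ is at distance at least $e-2\rho-4N\sigma$ from that minimizer. Strong convexity, confinement and (6) give

$$f_j(x^\star)\le f_J(y_J)-e^2/2+Cc_0,$$

with $C$ independent of $c_0$. Sum (7), using $f_j(y_{j-1})\le f_{j-1}(y_{j-1})+4D\rho$. The function values cancel, leaving

$$\tfrac12\|z_J-x^\star\|^2+\tfrac14\Pi\le\tfrac12e^2-\tfrac12\alpha_Je^2+Cc_0\rho^2 .$$

The parallelogram identity and the stopping rule now give

$$\Big\|\frac{z_0+z_J}2-x^\star\Big\|^2\le e^2-\frac{e^2}4\big(\|z_J-z_0\|^2+\Pi+\alpha_J\big)+Cc_0\rho^2\le\Big(1-\frac{\rho^2}{36}\Big)e^2+Cc_0\rho^2 .$$

The minimizer moves by at most $4c_0\rho^2$ during the epoch, which only changes $C$. For small $c_0$, the bound $e\le1$ is preserved, and $e\le1/4$ after $O(\rho^{-2})=O(K)$ epochs. Each epoch takes at most $4N$ samples, all within $1+2\rho+4N\sigma\le2$ of the minimizer. ∎

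### B. Proof of Lemma 2

Write $f=f_k$. Taylor's theorem gives $\|g-Hu\|\le M/2$, so $\|G-\hat Hu\|\le M/2$. Put

$$G_w=G+\hat Hw,\qquad s_w=w-G_w/L .$$

Then $g+Hs_w=G_w$, $\|s_0\|\le2$ and $\|s_w-s_0\|\le\|w\|$. For $\|w\|\le1$, the vector $u+s_w=(I-\hat H/L)(u+w)-(G-\hat Hu)/L$ has norm at most $3$. Convexity and $\|\nabla f(z+s_w)-G_w\|\le M\|s_w\|^2/2$ give

$$\begin{aligned}
\langle G_w,u+w\rangle&\ge f(z+s_w)-\min f+\frac{\|G_w\|^2}L-\frac{3M}2\|s_w\|^2\\
&\ge f(z+s_w)-\min f+\frac{3\|G_w\|^2}{4L}-\frac L4\|w\|^2.
\end{aligned}\tag{8}$$

At $w=0$ we obtain $S\ge\frac12\|u+s_0\|^2+\frac34L\|s_0\|^2$. This proves the first two claims in (4).

Inequality (8) also gives $S+\langle G+\hat Hu,w\rangle+\frac54L\|w\|^2\ge0$. The choice $w=-(G+\hat Hu)/(3L)$ has norm at most $1$ and yields $\|G+\hat Hu\|^2\le\frac{36}7LS$. The third claim follows from the triangle inequality.

For (5), let $q(s)=\langle g,s\rangle+\frac12\|s\|_H^2$. The function $w\mapsto q(s_w)+\|G_w\|^2/(2L)$ has gradient $G_w$, so

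$$q(s_0)-q(s_w)\ge-\langle G,w\rangle-\tfrac12\|w\|^2_{\hat H}-\tfrac L2\|s_0\|^2 .$$

By (8) at zero, $S\ge f(z+s_0)-f(z+s_w)+\frac34L\|s_0\|^2$ for every $w$. Replacing $f$ by $q$ in this difference costs at most

$$\tfrac M6(\|s_0\|^3+\|s_w\|^3)\le\tfrac L4\|s_0\|^2+M\|w\|^3 .$$

Adding these bounds proves (5). ∎

### C. Proof of Lemma 3

A gradient step multiplies the distance to the current minimizer by at most $1-1/\kappa$. By (4),

$$\|u-G/L\|^2\le\|u\|^2-\frac{2S}{3L}\le\Big(1-\frac1{6L}\Big)\|u\|^2 .$$

The drift adds at most $\sigma$ per step. This proves the first two claims.

For Algorithm 2, note that $M^{4/5}\le\lambda\le M$, $r\le1$, $\lambda r^2\ge1$ and $D\le\lambda^3/M^2$.

*The metric dominates the curvature.* Steps have length at most $r$, and $H\mapsto\hat H$ is $1$-Lipschitz by the resolvent identity. With (1), for $j<k$,

$$\|\hat H_k-\hat H_j\|\le Mr(k-j)+3\sqrt{MD(k-j)}\le C\lambda\big(1+(k-j)/Q\big).$$

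Let $\omega_j=(2\gamma_j/Q)(1-1/Q)^{k-1-j}$. By induction, $P_k=8\sum_{j<k}\omega_j(\hat H_j-\lambda I)_+$ and $\pi_k\le\pi_0+\sum_{j<k}\omega_j$. Therefore

$$8\pi_k\hat H_k\preceq P_k+8\Big(\pi_0L+\sum_{j<k}\omega_j\big(\lambda+\|\hat H_k-\hat H_j\|\big)\Big)I\preceq P_k+C\bar\pi\lambda I .$$

Fix $\bar\pi\le1/16$ so small that $8\pi\hat H\preceq B$ at every step. Then also $\|P\|\le L$.

*One step.* Let $V=\|u\|_B^2$ and suppose $V\le\lambda$, so that Lemma 2 applies. Put $w=-\gamma B^{-1}G$ and $u'=u+w$. Multiplying (5) by $\gamma$ gives

$$\gamma S\ge\Big(1-\frac1{16}-\frac{\gamma Mr}\lambda\Big)\|w\|_B^2\ge\frac78\|w\|_B^2 .\tag{9}$$

Hence $\|u'\|_B^2=V-2\gamma S+\|w\|_B^2\le V-\frac67\gamma S$. The matrix $(\hat H-\lambda I)_+$ is dominated by both $\hat H^2/\lambda$ and $\hat H$. So (4) and (9) give

$$\gamma\|u'\|^2_{(\hat H-\lambda I)_+}\le\frac{2\gamma}\lambda\|\hat Hu\|^2+2\gamma\|w\|_{\hat H}^2\le289\frac M\lambda\gamma S .$$

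The next error $u_+$ is within $\sigma$ of $u'$. Thus $\lambda\|u_+\|^2\le\lambda\|u'\|^2+5\lambda\sigma$ and

$$\|u_+\|_{P_+}^2\le\Big(1+\frac1{2Q}\Big)\|u'\|^2_{P_+}+3QL\sigma^2 .$$

Since $M^2\le\lambda^3$ and $\lambda\sigma\le1$, the last term is at most $C\lambda\sigma$. Inserting the update of $P$ and the value of $Q$, we obtain

$$V_+\le V-\frac{\gamma S}2-\frac{\|u'\|_P^2}{2Q}+C\lambda\sigma .\tag{10}$$

*The potential.* Let $E=V+c_1Q\log(\bar\pi/\pi)$. Since $Q\log(M/\lambda)\lesssim M^2/\lambda^2\le\lambda$, we can fix $c_1\le1/16$ with $0\le E-V\le\lambda/100$. There are three cases.

- If $\gamma<\pi$, then $\|w\|=r$, so $\gamma S\ge7/8$ by (9). The logarithmic term grows by at most $2c_1$.
- If $\gamma=\pi\le\bar\pi/2$, then $\pi_+=(1+1/Q)\pi$. The logarithmic term falls by at least $c_1/2$.
- If $\gamma=\pi>\bar\pi/2$, the logarithmic term does not grow. By (4), (9) and $Q\lesssim\lambda$,
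$$V\le4\lambda S+2\|u'\|_P^2+2\|w\|_B^2\lesssim\lambda\big(\gamma S+\|u'\|_P^2/Q\big).$$

In each case (10) gives $E_+\le E-c_2V/\lambda+C\lambda\sigma$, with $c_2>0$ absolute.

Now let $\lambda\sigma$ be a small enough constant. Whenever $E\ge\lambda/32$, the potential falls by a fixed amount. Otherwise it remains below $\lambda/16$ after the step. Initially $E\le0.26\lambda$, so the hypothesis $V\le\lambda$ persists. After $O(\lambda)$ steps we have $E\le\lambda/16$, and hence $\|u\|\le1/4$. ∎

### D. Proof of Proposition 1

(a) By Lemmas 1 and 3 and definition (3), one of the four procedures contracts whenever $\sigma\le c/W(M)$. The function $W(M)$ is nondecreasing and $W(M)/M$ is nonincreasing. For $R\ge\epsilon/3$ this gives $W(M)\le(3R/\epsilon)W(\bar A)$, so the stated period works at every such radius.

Start from a radius $2^j\epsilon/3\ge2R_0$ with $j\ge0$. Halve it after each stage until $R=\epsilon/3$, and repeat that stage forever. Join the sample points by line segments. In the repeated stage the error is at most $2R+v\tau\le\epsilon$.

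(b) Use the strategy from (a) that is designed for the speed bound $C_{xt}/m$, with Algorithm 1 and $\Gamma=1$. Its final stage takes $O(\min\{\kappa^{1/2},\bar A^{2/7}\})$ samples and ends within $R/4$ of the minimizer. Rest for time $R/(4v)$ before each repetition. The error is then at most $R/2$, as the next stage requires.

(c) Let $c_1$ be a small constant. If $\nu_0\ge c_1v/\epsilon$, use (a). Otherwise

$$\nu_0=\sqrt{C_{xtt}/(m\epsilon)}+v\sqrt{C_{xxx}/(m\epsilon)} .$$

Put $\tau=c_1/\nu_0$ and $d=v\tau>\epsilon$. Then

$$C_{xtt}\tau^2+C_{xxx}d^2\le c_1^2m\epsilon,\qquad C_{xxx}d\le c_1^2m .$$

Apply (a) with tolerance $C_1d$, where $C_1$ is a large constant fixed before $c_1$. With period $\tau$, this produces two consecutive samples within $C_1d$ of their minimizers.

From then on we extrapolate, in the spirit of [3]. Let $\ell_k(x)=g_k+H_k(x-x(t_k))$. For $t=t_k+\theta\tau$ with $0\le\theta\le1$, let $\hat x(t)$ be the zero of $(1+\theta)\ell_k-\theta\ell_{k-1}$.

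By (1), $\|H_k-H_{k-1}\|\le m/2$, so the linear part of this map is at least $mI/2$. By Taylor's theorem, its value at $x^\star(t)$ has norm at most $C_{xtt}\tau^2+CC_{xxx}d^2\le m\epsilon/6$. Thus $\|\hat x(t)-x^\star(t)\|\le\epsilon/3$.

Follow the path $x(t)=\hat x(t)+(1-\theta)(x(t_k)-\hat x(t_k))$. The next sample has error at most $\epsilon/3$, so the argument repeats. From the following interval on, the error is at most $\epsilon$. ∎

### E. Tools for the Lower Bounds

We use the resisting-oracle method [13], with a chain of the type in [8] that is flattened near zero as in [14]. Fix three smooth functions:

- $\beta$ is nondecreasing, vanishes on a neighborhood of $(-\infty,0]$, and equals $1$ on a neighborhood of $[1,\infty)$.
- $h$ is odd, $0\le h'\le1$, $h(z)=z$ on $[-2,2]$, and $h$ is constant on $[3,\infty)$.
- $\varphi$ is convex, zero on $(-\infty,1/2]$ and affine on $[3,\infty)$, with $\varphi''>0$ in between and $\varphi(2)=2$.

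*The chain.* For $y=(y_0,\dots,y_N)$, put $\xi_0=y_0$, $\xi_N=y_N$, and $\xi_i=\sqrt N\,y_i$ otherwise. Define

$$q(y)=\frac1N\sum_{i=1}^N\varphi\big(N(\xi_{i-1}-\xi_i)\big)+\frac{\varphi(y_N)}{2\varphi(20)},\qquad\Phi(y)=\varphi(q(y)).$$

The function $\Phi$ is convex and nonnegative, and it has the following properties.

- **(P1)** $\|\nabla^2\Phi\|\lesssim N^2$ and $\|\nabla^3\Phi\|\lesssim N^{7/2}$.
- **(P2)** $\Phi$ vanishes near $0$. Near a point with $y_j=\dots=y_N=0$, it depends only on $y_0,\dots,y_j$.
- **(P3)** If $y_0\ge4$ and $1\le y_N\le2$, then $\langle\nabla^2\Phi(y)d,d\rangle\ge c\,d_N^2$.
- **(P4)** Let $0<\mu\le1/2000$, and let $p$ satisfy $p(z)\le\max\{z,0\}$ and $p(20)=20$. Every minimizer of $\Phi(y)+\mu\big(\frac12\|y\|^2-60p(y_0)\big)$ has $y_0\ge10$ and $y_N\ge8$.

For (P1), the map $y\mapsto(N(\xi_{i-1}-\xi_i))_i$ has norm at most $2N^{3/2}$, which gives the two bounds for $q$. Since $q\ge0$, we have $\|\nabla q\|^2\lesssim N^2q$. So $\|\nabla q\|\lesssim N$ wherever $q\le3$, and the chain rule gives the bounds for $\Phi$. Property (P2) holds because $\varphi$ vanishes near zero.

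Jensen's inequality gives $q\ge\varphi(y_0-y_N)$. If $y_0-y_N\ge2$, it follows that $\Phi\ge2$ and $\nabla^2\Phi\succeq\varphi'(2)\nabla^2q$. The last term of $q$ then gives (P3).

In (P4), the point with all $\xi_i=20$ has $\Phi=0$ and $\|y\|^2\le1200$, so the minimum is at most $-600\mu$. This forces $y_0\ge10$ and $\Phi(y)\le\mu(60y_0-y_0^2/2)<2$. Hence $y_0-y_N<2$.

*The simulation.* Take $x(0)=0$. The objective will contain finitely many blocks $y^b=(\langle u_{b,i},x\rangle)_{i=0}^N$, where the $u_{b,i}$ are orthonormal. We fix these vectors while running the strategy.

Each block is *opened* by a specified sample. That sample and each later one fixes one more vector of the block, in the order $u_{b,0},u_{b,1},\dots$. A new vector is chosen orthogonal to the vectors already fixed, to all sample points up to and including the current one, and to the state at those designated *check times* that have passed. Vectors left at the end are fixed in the same way.

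By (P2), near each sample point $\sum_b\Phi(y^b)$ depends only on the vectors fixed so far. If the other terms of $f$ also have this property, the simulated run is the true run on the completed function.

A strategy of finite mean frequency takes a number of samples in $[0,T]$ that is bounded independently of $n$ and $f$, so a finite $n$ suffices. The simulated run obeys this bound, and any assumed dwell time. Otherwise we could stop at the first violation and complete $f$ to a counterexample.

*Rescaling.* Suppose that, against every strategy with dwell time at least $\tau_0$ and for every $T_0$, we can construct $f$ with

$$\frac cKI\preceq\nabla_{xx}f\preceq CL_0I,\quad\|\nabla_{xxx}f\|\le CM_0,\quad\|\nabla_{xt}f\|\le CD_0,\quad\|\dot x^\star\|\le\frac C{\sqrt K},\tag{11}$$

with $\|x^\star(0)\|\le C\sqrt K$, and with error at least $\sqrt K$ at some time $t\ge T_0$. Stretch space by $2\epsilon/\sqrt K$ and time by $C'\epsilon/(Kv)$, with $C'$ large. Scale the values so that the lower Hessian bound becomes $m$. The result satisfies Assumptions 1 and 2, with $C_{xxt}=C_{xtt}=\infty$, provided

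$$KL_0\le c\kappa,\qquad K^{3/2}M_0\le cA,\qquad K^{3/2}D_0\le\Gamma .\tag{12}$$

The error becomes at least $2\epsilon$. Thus (12) implies $\nu_{\rm peak}\gtrsim Kv/(\epsilon\tau_0)$.

### F. Proof of Lemma 4

*Scalar examples.* Let $\psi$ be a smooth bump supported in $(-1,1)$ with $\psi(0)=1$. If $C_{xtt}>0$, compare the gradients

$$mx\quad\text{and}\quad mx-3m\epsilon\,\psi(t/w-2j),\qquad w=C\max\big\{\epsilon/v,\sqrt{m\epsilon/C_{xtt}}\big\}.$$

Both belong to the class, and their zeros differ by $3\epsilon$ at time $2jw$. For every large $j$, the run on the first must therefore sample during $((2j-1)w,(2j+1)w)$. This gives the first term of (2).

Next compare $\frac32mx-mvt$ with the same function minus $5m\epsilon\,\psi(x/w-2j)$, where now $w=C\epsilon\max\{1,A^{-1/2}\}$. When the perturbed zero reaches $2jw$, the two zeros differ by $10\epsilon/3$. For every large $j$, the unperturbed run must have sampled within the $j$th bump by then. These times are $3w/v$ apart, so

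$$\nu_{\rm mean}\gtrsim(v/\epsilon)\min\{1,A^{1/2}\}.\tag{13}$$

*A sequence of chains.* It remains to treat the case $N=\lfloor c\min\{\kappa^{1/2},A^{2/7}\}\rfloor\ge1$. Let $s$ be the first coordinate of $x$, and take all $u_{b,i}$ orthogonal to its axis. With $\theta(z)=\beta(2+z)\beta(2-z)$, $\mu=1/2000$ and a large absolute constant $\Lambda$, set

$$f=\sum_{b=1}^B\Phi(y^b)+\mu\Big[\tfrac12\|x\|^2-ts-60\Lambda\sum_{b=1}^B\theta(s/\Lambda-6b)\,h(y_0^b/\Lambda)\Big].$$

At most one term of the last sum is active at any point. Including the factor $60\Lambda$, its gradient is $O(1)$ and its Hessian is $O(1/\Lambda)$. Hence $\nabla_{xx}f\succeq\mu I/2$ and $|s^\star(t)-t|\le\Lambda/2$. By (P1), the function $(2m\epsilon^2/\mu)f(x/\epsilon,vt/(2\epsilon))$ belongs to the class. We may thus work with $f$ and tolerance $1$.

Open block $b$ at the first sample with $|s/\Lambda-6b|<2$, and use the check times $6b\Lambda$. The simulation is consistent, since $\theta(s/\Lambda-6b)$ vanishes near all earlier sample points.

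At time $6b\Lambda$, minimization over the blocks with $s=s^\star$ separates, and (P4) gives $y_N^b(x^\star)\ge8$. If $6b\Lambda\ge T_0$, admissibility requires $u_{b,N}$ to be fixed by then. This takes more than $N$ samples, counted from the opening of the block.

A sample at a time $t\ge T_0$ has $s\le t+\Lambda/2+1$, so it cannot open block $b$ before time $(6b-3)\Lambda$. Each sample before $T_0$ opens at most one block, and the number of such samples is bounded independently of $B$. Consequently, all but a bounded number of the intervals $[(6b-3)\Lambda,6b\Lambda]$ contain more than $N$ samples. Letting $B\to\infty$ and rescaling gives $\nu_{\rm mean}\gtrsim Nv/\epsilon$. ∎

### G. Proof of Lemma 5

Let $a_i=\min\{1,\max\{0,2-i/K\}\}$ and $\mu=\eta^2/K$, where $\eta$ is a small absolute constant. Take an integer $T\ge T_0$ and blocks $0,\dots,T+2K$. For $0\le b\le T$, define

$$F_b=\frac\mu2\|x\|^2+\sum_j\Phi(y^j)-60\mu\sum_ja_{j-b}\,y_0^j,$$

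$$U_b=\eta\,h\Big(\frac{60\mu}\eta y_0^{b+1}\Big)+\eta\,h\Big(\frac{60\mu}\eta\sum_{j\ge b+2}a_{j-b}\,y_0^j\Big),$$

$$\chi_b=1-\beta(y_0^b-4)\,\beta(y_N^b-1),\qquad f_b=F_b+\varphi(6-y_0^b)+\chi_bU_b .$$

On $[b,b+1]$, let $f(\cdot,t)=(1-\beta(t-b))f_b+\beta(t-b)f_{b+1}$. Let $f=f_T$ after time $T$.

*Convexity.* With constants independent of $\eta$,

$$|U_b|\le C\eta,\qquad\|\nabla U_b\|\le C\eta\sqrt\mu,\qquad\|\nabla^2U_b\|\le C\eta\mu .$$

For a direction $d$ with components $d_0,\dots,d_N$ in block $b$, put

$$e=d_0^2\,\mathbf 1\{4\le y_0^b\le5\}+d_N^2\,\mathbf 1\{y_0^b\ge4,\ 1\le y_N^b\le2\}.$$

Then $|\partial_d\chi_b|^2+|\partial_d^2\chi_b|\le Ce$. The product rule gives $\partial_d^2(\chi_bU_b)\ge-C\eta(e+\mu\|d\|^2)$. By (P3) and $\varphi''\ge c$ on $[1,2]$, the other terms of $f_b$ contribute at least $\mu\|d\|^2+ce$. Hence $\nabla^2f_b\succeq\mu I/2$ for small $\eta$.

*The minimizer.* For $t\in[b,b+1]$, consider the minimizer of the same convex combination of $F_b$ and $F_{b+1}$. By (P4), its blocks $b$ and $b+1$ have $y_0\ge10$ and $y_N\ge8$. The additional terms of $f$ vanish near it, so it equals $x^\star(t)$.

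Since $\|\nabla F_{b+1}-\nabla F_b\|\le60\mu/\sqrt K$, we get $\|\dot x^\star\|\lesssim1/\sqrt K$. Also $\|x^\star(0)\|\le\|\nabla F_0(0)\|/\mu\lesssim\sqrt K$. The functions $f_b-F_b$ have bounded derivatives of orders one to three. Thus (11) holds with $(L_0,M_0,D_0)=(N^2,N^{7/2},1)$.

*The samples.* Suppose the dwell time is at least $2/N$. Open block $b$ at the first sample with $t>b-1$, and use the check time $T$.

The function $f_b$ is used only during $(b-1,b+1)$, which contains at most $N$ samples. At each of them $y_N^b=0$, so $\chi_b=1$ nearby. Blocks $j\ge b+2$ are unopened, so the second term of $U_b$ is locally linear and cancels their linear terms in $F_b$. The first term does the same for block $b+1$ while that block is unopened. Once it is opened, $u_{b+1,0}$ is fixed. The simulation is therefore consistent.

At time $T$, the blocks $T+1,\dots,T+K$ are unopened, so they vanish at $x(T)$. By (P4), each has $y_0\ge10$ at $x^\star(T)$. The error is at least $10\sqrt K$, and (12) with $\tau_0=2/N$ proves the lemma. ∎

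### H. Proof of Lemma 6

By (13), we may assume that $K=\lfloor c_1K_*\rfloor\ge4$, where $c_1$ is a small absolute constant. Set

$$R=\sqrt K,\qquad Y=\max\{1,K^{3/2}/(c_1A)\}\le R,\qquad Q=\lfloor R/Y\rfloor,\qquad\mu=\frac1{20K}.$$

We will establish (11) with $(L_0,M_0,D_0)=(1,\,1/Y,\,1+Y/Q)$ and $\tau_0=1$, with constants independent of $c_1$. This suffices. Indeed, the first two conditions in (12) are immediate, and

$$K^{3/2}D_0\le3K^{3/2}+2K^4/(c_1A)^2\le\Gamma .$$

*The valley.* Take mutually orthogonal subspaces $S_0,S_1,\dots$ of large dimension, with projections $P_b$ and a large orthogonal complement. We simulate the samples $k=0,\dots,k_0$, where $k_0=\lceil T_0\rceil$.

When the strategy samples at $z_k$, choose a unit vector $e_k\in S_{\lfloor k/Q\rfloor}$ orthogonal to $z_0,\dots,z_k$ and to the earlier $e_j$. At the end choose $e_j$ for $k_0<j\le k_0+2K$ in the same way. Also choose a unit vector $u$ orthogonal to every $S_b$ and every $z_k$. With $a_i$ as in Appendix G, put

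$$V_k=\sum_{j\le k}e_j,\qquad U_k=Ru+\sum_{j>k}a_{j-k}e_j,\qquad x_k^\star=V_k+U_k .$$

The number $\|U_k\|^2\in[K,3K]$ is known in advance. Moreover, $\|x_0^\star\|\le2R$, $\|x^\star_{k+1}-x_k^\star\|\le1/R$ and $\|z_k-x_k^\star\|\ge R$.

Let $\Psi(z)=Y^2\sqrt{1+\|z\|^2/Y^2}$. Its first three derivatives have norms at most $Y$, $1$ and $C/Y$. The vector $\zeta=P_{\lfloor k/Q\rfloor}(z_k-V_k)$ has component $-1$ along $e_k$, so $\|\zeta\|\ge1$. Choose a positive multiple $p_k$ of $\zeta$ with $\|p_k\|\le1/2$ and

$$\langle\nabla\Psi(\zeta-p_k),p_k\rangle=\mu\|U_k\|^2 .\tag{14}$$

Such a multiple exists by continuity: the right side is at most $3/20$, and the left side exceeds $1/5$ when $\|p_k\|=1/2$.

Let $\theta_b(k)$ equal $1$ on $[bQ,(b+1)Q]$, vanish outside $((b-1)Q,(b+2)Q)$, and be linear in between. At most three of these weights are nonzero. Put $\bar h(z)=\varphi(z-1)+\varphi(-z-1)$, which vanishes on $[-3/2,3/2]$ and satisfies $|h''|\lesssim\bar h''$. Define

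$$r=\frac{\langle u,x\rangle}R,\qquad r'=\frac{\langle U_k,x\rangle}{\|U_k\|^2},\qquad Z_k=x-V_k-h(r)\sum_{j>k}e_j-(1-h(r'))\,p_k,$$

$$F_k=\frac\mu2\|x-x_k^\star\|^2+\sum_b\theta_b(k)\,\Psi(P_bZ_k)+C_1Y\sqrt Q\,\big(\bar h(r)+\bar h(r')\big).$$

*Regularity.* Since $\|P_b\sum_{j>k}e_j\|\le\sqrt Q$,

$$\partial_d^2\Psi(P_bZ_k)\ge-Y\sqrt Q\,\big(|h''(r)|(\partial_dr)^2+|h''(r')|(\partial_dr')^2\big).$$

For a large absolute $C_1$, this gives $\nabla^2F_k\succeq\mu I$.

At $x_k^\star$ we have $r=r'=1$. If $\theta_b(k)>0$, every $e_j\in S_b$ has $j-k<2Q\le K$, so $P_bZ_k(x_k^\star)=0$. Thus $x_k^\star$ minimizes $F_k$.

The first three derivatives of $P_bZ_k$ are $O(1)$, $O(\sqrt Q/R^2)$ and $O(\sqrt Q/R^3)$. Together with $YQ\le R$, this gives $\|\nabla^2F_k\|\lesssim1$, $\|\nabla^3F_k\|\lesssim1/Y$ and

$$\nabla F_k=\mu(x-x_k^\star)+\sum_b\theta_b(k)\nabla\Psi(P_bZ_k)+O(1).$$

We have $\|Z_{k+1}-Z_k\|\lesssim1$ everywhere, and the weights change by at most $1/Q$. Hence $\|\nabla F_{k+1}-\nabla F_k\|\lesssim D_0$.

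*Hiding the gradient.* At $z_k$ we have $r=r'=0$. The vectors $\zeta_b=P_b(z_k-V_k-p_k)$, and hence $\nabla\Psi(\zeta_b)$, are orthogonal to every $e_j$ with $j>k$. So differentiation through $r$ contributes nothing. By (14), differentiation through $r'$ contributes $\mu U_k$. Therefore

$$\nabla F_k(z_k)=\mu(z_k-V_k)+\sum_b\theta_b(k)\nabla\Psi(\zeta_b),$$

which involves only vectors already fixed.

*Hiding the Hessian.* The map $Z_k$ is affine near $z_k$, and the Jacobian of $P_bZ_k$ is within $2\sqrt Q/R$ of $P_b$. Thus

$$\nabla^2F_k(z_k)=\mu I+\sum_b\theta_b(k)P_b\nabla^2\Psi(\zeta_b)P_b+E,\qquad\|E\|\le\delta:=C\sqrt Q/R .$$

Only $E$ involves vectors not yet fixed. With $\ell=c_2\mu R/\delta$, define

$$G_1(x)=\delta\ell^2\sqrt{1+\|x-z_k\|^2_{I-E/\delta}/\ell^2},$$

$$G_2(x)=-\langle\nabla G_1(x_k^\star),x-x_k^\star\rangle\Big(1-\beta\big(4\|x-x_k^\star\|^2/R^2\big)\Big),$$

and let $f_k=F_k+G_1+G_2$.

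The function $G_1$ is convex, and at $z_k$ it has gradient zero and Hessian $\delta I-E$. Its first three derivatives are bounded by $2c_2\mu R$, $2\delta$ and $C\delta/\ell\lesssim Q/R\le1/Y$. The function $G_2$ vanishes near $z_k$ and cancels $\nabla G_1$ at $x_k^\star$. Its $i$th derivative is bounded by $Cc_2\mu R^{2-i}$ for $i=1,2,3$.

For a small absolute $c_2$, it follows that $f_k$ is $\mu/2$-strongly convex, has minimizer $x_k^\star$, and obeys the same upper bounds as $F_k$. Its gradient and Hessian at $z_k$ involve only vectors already fixed.

*Interpolation.* On $[t_k,t_{k+1}]$, let $\vartheta=\beta\big((t-t_k)/(t_{k+1}-t_k)\big)$ and $x^\star(t)=(1-\vartheta)x_k^\star+\vartheta x_{k+1}^\star$. Set

$$f(x,t)=(1-\vartheta)\,f_k\big(x-x^\star(t)+x_k^\star\big)+\vartheta\,f_{k+1}\big(x-x^\star(t)+x_{k+1}^\star\big),$$

and freeze $f$ after $t_{k_0}$. The minimizer is $x^\star(t)$, and $\nabla_{xt}f=0$ at every sample, so the simulated run is the true run. If the dwell time is at least $1$, then (11) holds. The error at $t_{k_0}\ge T_0$ is at least $R=\sqrt K$. ∎
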